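# A Square-Root Threshold in Information Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri and McGregor showed that $n$ distributions can be clustered with respect to the Kullback-Leibler (KL) divergence, within a factor $O(\log n)$ of optimal, by comparing them two at a time. We ask what can be achieved by comparing them $m$ at a time.

Averaging over subsets of size $m$ estimates the cost of a cluster within a factor $\ln n/\ln m$. We show that the best possible factor, as $m$ grows, is $(1+o(1))\max\{1,\ln n/(2\ln m)\}$. Subsets of size $O(\sqrt{n\log(1/\epsilon)})$ determine the cost within a factor $1+\epsilon$. Both results hold for total and for maximum cost, that is, for mutual information and for channel capacity. They rest on a decomposition of the cost into $n-1$ nonnegative parts. We also show that the best approximation ratio of a clustering algorithm that examines $m$ inputs at a time is $\Theta(\log n/\log m)$, whatever its running time.

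## 1 Introduction

Let $p^1,\dots,p^n$ be distributions on $[d]$, and let $\mathrm{KL}(p,q)=\sum_i p_i\ln(p_i/q_i)$. A cluster $S\subseteq[n]$ has two natural costs,

$$\mathrm{SumCost}(S)=\min_c\sum_{j\in S}\mathrm{KL}(p^j,c),\qquad \mathrm{MaxCost}(S)=\min_c\max_{j\in S}\mathrm{KL}(p^j,c),$$

where $c$ ranges over all distributions. The problem $\mathrm{MTC}_{\mathrm{KL}}$ asks for a partition into at most $k$ clusters with the least total SumCost. The problem $\mathrm{MMC}_{\mathrm{KL}}$ asks for one whose largest MaxCost is least.

Chaudhuri and McGregor [6] gave $O(\log n)$-approximations for both. Their partitions can be computed from the Hellinger or Jensen-Shannon divergences between pairs of inputs. We ask how much of the loss is due to looking only at pairs, and how many inputs must be examined together to remove it.

The *table* of $T\subseteq[n]$ is the multiset of the $d$ columns $(p^j_i)_{j\in T}$. It records everything about the inputs in $T$ except the names of the symbols. The *$m$-view* of an instance lists the table of every $T$ with $|T|\le m$. Two instances are *$m$-equivalent* if their $m$-views agree.

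An *$\alpha$-estimate* of a cost $C$ is a function of the $m$-view that always lies in $[C/\alpha,C]$. Let $\mathrm{Gap}_{\mathrm{Sum}}(n,m)$ and $\mathrm{Gap}_{\mathrm{Max}}(n,m)$ be the least $\alpha$ for which the respective cost of $[n]$ has an $\alpha$-estimate, over all $d$. Equivalently, the gap is the supremum of the ratio between the costs of two $m$-equivalent instances.

An algorithm is *$m$-local* if it chooses its partition from the $m$-view. It may be randomized and may take any amount of time. Its clusters are charged at their optimal centers.

**Why views?** The 2-view determines KL in both directions, every $f$-divergence, and every $\ell_p$ distance. It therefore covers all the usual ways of replacing KL by a metric, together with any combination of them. The $m$-view also covers methods that put weights on the edges of an $m$-uniform hypergraph of inputs. For $k$-means there is nothing to study, because pairwise distances give the cost of every cluster exactly.

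**Why a square root?** We will split the cost into nonnegative parts $w_2,\dots,w_n$. The $m$-view reveals $\sum_r Q(r)w_r$ for every polynomial $Q$ of degree less than $m$ with $Q(1)=0$. To recover the cost we want $Q$ to be close to 1 on $\{2,\dots,n\}$, and degree about $\sqrt n$ suffices for this.

### 1.1 Prior Work

**KL-clustering:** Besides the algorithms of [6], there are approximation schemes for fixed $k$ when all probabilities are bounded away from zero [2]. Both problems are NP-hard [1, 6], and $\mathrm{MTC}_{\mathrm{KL}}$ is APX-hard [7]. These results do not say whether a better pairwise divergence could give a constant factor.

**Entropy inequalities:** Kolchinsky and Tracey [12] bound mutual information by pairwise divergences. Bristiel and Caputo [4] found the sharp inequality for larger subsets. In our terms, the average cost per input of an $m$-subset is at least $\ln m/\ln n$ times that of the whole set. Equality holds for inputs with disjoint supports, and the same ceiling of $\ln m$ appears in contrastive estimates of mutual information [14]. Thus $\mathrm{Gap}_{\mathrm{Sum}}(n,m)\le\ln n/\ln m$, which is the best earlier bound we know for growing $m$.

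For pairs, a short example nearly settles the gap.

**Example 1** *Let $p^j$ be uniform on $[n]\setminus\{j\}$. Let $q^j$ be uniform on $n-2$ symbols common to all inputs and one symbol private to $j$. In each instance, any two inputs are uniform on sets of size $n-1$ that share $n-2$ symbols. After padding with unused symbols, the instances are 2-equivalent. Their costs per input are $\ln\frac n{n-1}\le\frac1{n-1}$ and $\frac{\ln n}{n-1}$. Hence both gaps are at least $\ln n$.*

Conversely, the log-Sobolev inequality of the complete graph [9] shows that the $k$-means cost of the vectors $\sqrt{p^j}$ estimates SumCost within $\ln(n-1)/(1-2/n)$. So the Hellinger divergence used in [6] is the best pairwise surrogate, even in the leading constant.

**Approximate inclusion-exclusion:** Linial and Nisan [13] showed that intersections of $O(\sqrt n)$ sets at a time determine the size of a union of $n$ sets within a constant factor; see also [11]. We take from them the use of Chebyshev polynomials and of polynomial duality. Their theorem does not apply directly here. The KL cost is a difference of entropies that can nearly cancel, and we need an error that is small relative to this difference.

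### 1.2 Our Contributions

Write

$$\Gamma(n,m)=\max\Big\{1,\frac{\ln n}{2\ln m}\Big\},\qquad \delta_m=\frac{\ln(2+\ln m)}{\ln m}.$$

1. *The Sharp Gap:* For $2\le m\le n$, both gaps equal $(1\pm O(\delta_m))\,\Gamma(n,m)$ (Theorems 5, 9 and 11). To first order, the $m$-view is as informative as the average cost of subsets of size $m^2$.

2. *High Accuracy:* Views of size $O(\sqrt{n\ln(2/\epsilon)})$ give $(1+\epsilon)$-estimates of both costs, and of the mutual information under any prior (Theorems 5 and 9). For large $n$ and $\sqrt{n\ln n}\le m<n$, both gaps equal $1+\exp(-\Theta(m^2/n))$ (Theorem 14).

3. *Local Clustering:* For both $\mathrm{MTC}_{\mathrm{KL}}$ and $\mathrm{MMC}_{\mathrm{KL}}$, the best approximation ratio of an $m$-local algorithm is $\Theta(\log n/\log m)$ (Corollary 10 and Theorem 15). The guarantees of [6] are therefore optimal, up to constants, for any fixed $m$. Our matching upper bound searches over all partitions and is not a polynomial-time algorithm.

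**Notation:** Unless stated otherwise, $2\le m\le n$ and implied constants are absolute. For a vector $x$, we write $x_T$ for its restriction to $T$ and $x(T)=\sum_{j\in T}x_j$. For $x\ge0$, let $h(x_T)=\sum_{j\in T}x_j\ln(x(T)/x_j)$. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. The symbol $\oplus$ denotes a mixture whose components use disjoint alphabets.

## 2 Decomposing the Cost

In this section we recall some standard facts and then prove the decomposition behind all our upper bounds.

Fix weights $\pi\in\mathbb R_+^n$ and define

$$W(T)=\min_c\sum_{j\in T}\pi_j\,\mathrm{KL}(p^j,c).$$

The minimum is attained at the weighted centroid [3]. Let $x^i=(\pi_jp^j_i)_{j\in[n]}$, so that $\sum_ix^i=\pi$. Substituting the centroid gives

$$W(T)=h(\pi_T)-\sum_{i\in[d]}h(x^i_T).\tag{1}$$

Unit weights give SumCost. By the redundancy-capacity theorem [8, Section 13.1], $\mathrm{MaxCost}([n])$ is the maximum of $W([n])$ over probability vectors $\pi$. In particular, neither cost changes when a symbol is split into several symbols in fixed proportions.

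For $s\in[n]$, let

$$I_s=\binom{n-1}{s-1}^{-1}\sum_{|T|=s}W(T).$$

Then $I_1=0$ and $I_n=W([n])$. The $m$-view determines $I_1,\dots,I_m$.

**Theorem 1** *There are $w_2,\dots,w_n\ge0$ such that, for every $s\in[n]$,*

$$I_s=\sum_{r=2}^nQ_s(r)\,w_r,\qquad\text{where}\quad Q_s(r)=1-\binom{n-r}{s-1}\Big/\binom{n-1}{s-1}.$$

*In particular, $W([n])=\sum_rw_r$.*

To construct the $w_r$, take $x\in\mathbb R_+^n$ and start $n$ independent exponential clocks with rates $x_1,\dots,x_n$. Let $R_t$ be the set of clocks that have rung by time $t$. For $2\le r\le n$, define

$$F_r(x)=\int_0^\infty\Pr\big[|R_t|\ge r\big]\,\frac{dt}{t^2}.$$

The probability is at most $\min\{1,t^2x([n])^2\}$, so $F_r$ is finite and continuous. Rescaling time shows that it is homogeneous of degree one.

**Lemma 2** *For every $s\in[n]$,*

$$\sum_{|T|=s}h(x_T)=\binom{n-1}{s-1}\sum_{r=2}^nQ_s(r)F_r(x).$$

**Proof:** Fix $T$ and let

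$$G(t)=\mathbb E\,(|R_t\cap T|-1)^+=\sum_{j\in T}(1-e^{-tx_j})-(1-e^{-tx(T)}).$$

This function is bounded and is $O(t^2)$ near zero. Integration by parts and Frullani's integral give

$$\int_0^\infty G(t)\frac{dt}{t^2}=\sum_{j\in T:\,x_j>0}x_j\int_0^\infty\frac{e^{-tx_j}-e^{-tx(T)}}{t}\,dt=h(x_T).$$

Now build a set $R$ one element at a time and follow the sum $\sum_{|T|=s}(|R\cap T|-1)^+$. The $r$-th element increases it by the number of sets $T$ that contain this element and at least one earlier one. That number is $\binom{n-1}{s-1}-\binom{n-r}{s-1}$. Hence

$$\sum_{|T|=s}(|R\cap T|-1)^+=\binom{n-1}{s-1}\sum_{r=2}^nQ_s(r)\,\mathbf 1\big[|R|\ge r\big].$$

Put $R=R_t$, take expectations, and integrate against $dt/t^2$. ■

The next lemma is the key step. The weaker statement that equal rates maximize $F_r$ for a given total rate follows from Pledger and Proschan [15]. Full concavity lets us treat arbitrary weights, and hence MaxCost.

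**Lemma 3** *Each $F_r$ is concave on $\mathbb R^n_+$.*

**Proof:** By continuity it suffices to consider $x$ with positive entries. Let $A_t=[n]\setminus R_t$ be the set of silent clocks. The probability $P=\Pr[|R_t|\ge r]$ is multilinear in the numbers $1-e^{-tx_j}$. Differentiating gives, for $j\ne l$,

$$\begin{aligned}
\partial_jP&=t\,\Pr[j\in A_t,\ |R_t|=r-1],\\
\partial_j^2P&=-t^2\Pr[j\in A_t,\ |R_t|=r-1],\\
\partial_j\partial_lP&=t^2\big(\Pr[j,l\in A_t,\ |R_t|=r-2]-\Pr[j,l\in A_t,\ |R_t|=r-1]\big).
\end{aligned}$$

These derivatives are $O(t^2)$ near zero and decay exponentially, locally uniformly in $x$. We may therefore differentiate under the integral.

For nonempty $A$, let $\tau(A)=\int_0^\infty\Pr[A_t=A]\,dt$. For $v\in\mathbb R^n$ we obtain

$$v^{\top}\nabla^2F_r\,v=\sum_{|A|=n-r+2}\tau(A)\Big(v(A)^2-\sum_{j\in A}v_j^2\Big)-\sum_{|B|=n-r+1}\tau(B)\,v(B)^2.$$

Each set $B$ in the last sum is a nonempty proper subset of $[n]$. The probability that the process $A_t$ ever leaves $B$ equals the probability that it ever enters $B$. That is,

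$$\tau(B)\,x(B)=\sum_{j\notin B}\tau(B\cup\{j\})\,x_j.$$

Substituting for $\tau(B)$ gives

$$v^{\top}\nabla^2F_r\,v=\sum_{|A|=n-r+2}\tau(A)\left[v(A)^2-\sum_{j\in A}x_j\left(\frac{v_j^2}{x_j}+\frac{(v(A)-v_j)^2}{x(A)-x_j}\right)\right].$$

By Cauchy-Schwarz, each expression in large round brackets is at least $v(A)^2/x(A)$. Hence each square bracket is at most zero. ■

**Proof of Theorem 1:** Put $w_r=F_r(\pi)-\sum_iF_r(x^i)$. A concave function that is homogeneous of degree one is superadditive, so $w_r\ge0$. The formula for $I_s$ follows from Eq. 1 and Lemma 2. Finally, $Q_n(r)=1$ for $2\le r\le n$. ■

**Corollary 4** *Let $Q$ be a polynomial of degree less than $m$ with $Q(1)=0$. Then $\sum_{r=2}^nQ(r)w_r$ is a linear combination of $I_2,\dots,I_m$ whose coefficients depend only on $Q$ and $n$.*

**Proof:** The polynomial $Q_s$ has degree exactly $s-1$ and vanishes at 1. So $Q$ lies in the span of $Q_2,\dots,Q_m$. ■

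## 3 Estimating Average Distortion

In this section we apply Corollary 4 with two choices of polynomial. The main result is the following.

**Theorem 5** *There is an absolute constant $C$ such that:*

*(a) If $0<\epsilon\le1$ and $m\ge C\sqrt{n\ln(2/\epsilon)}$, then $W([n])$ has a $(1+\epsilon)$-estimate for every weight vector $\pi$.*

*(b) For every $m\ge2$, $\mathrm{SumCost}([n])$ has a $(1+O(\delta_m))\Gamma(n,m)$-estimate.*

### 3.1 Large Views

For $0\le D<N$, let $\eta(N,D)$ be the least $\eta$ for which some real polynomial $q$ of degree at most $D$ satisfies $|q(0)|\le\eta$ and $|q(u)-1|\le\eta$ for all $u\in[N]$. This is the error in approximating the OR function, and its order is known.

**Lemma 6 (Buhrman, Cleve, de Wolf and Zalka [5])** *There are absolute constants $c_0,C_0>0$ such that*

$$\exp\big(-C_0(1+D^2/N)\big)\le\eta(N,D)\le\exp(-c_0D^2/N).$$

**Proof of Theorem 5(a):** If $m=n$, the view gives the cost exactly. Otherwise, for large enough $C$, we have $\eta=\eta(n-1,m-1)\le\epsilon/6$. Take the corresponding polynomial $q$ and put

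$$Q(r)=\frac{q(r-1)-q(0)}{1+2\eta}.$$

Then $Q(1)=0$, and for $2\le r\le n$,

$$\frac1{1+\epsilon}\le\frac{1-2\eta}{1+2\eta}\le Q(r)\le1.$$

Since every $w_r$ is nonnegative, $\sum_rQ(r)w_r$ lies between $W([n])/(1+\epsilon)$ and $W([n])$. By Corollary 4 it is a function of the $m$-view. ■

### 3.2 Small Views

Here all weights equal 1. We first show that the $m$-view yields a lower estimate nearly as large as $I_M$ whenever $M$ is somewhat smaller than $m^2$.

**Lemma 7** *For each integer $2\le M\le n$, there is a function $E$ of the $m$-view such that*

$$\tanh^2\!\Big(\frac{m-1}{\sqrt M}\Big)\,I_M\le E\le I_n.$$

**Proof:** Let $D=m-1$ and let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. Define $\sigma$ by $\tanh\sigma=1/\sqrt M$. The affine map

$$y(u)=\frac{M+1-2Mu}{M-1}$$

sends $0$, $1/M$ and $1$ to $\cosh2\sigma$, $1$ and $-1$. Let $H=\mathcal T_D(y(0))=\cosh2D\sigma$ and

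$$q(u)=\frac{H-\mathcal T_D(y(u))}{H+1}.$$

On $[1/M,1]$ we have $|\mathcal T_D(y(u))|\le1$, so $q$ lies between $\frac{H-1}{H+1}=\tanh^2D\sigma$ and 1. On $[0,1/M]$, the function $q$ is concave and increases from 0 to $\tanh^2D\sigma$, because $\mathcal T_D$ is convex and increasing on $[1,\infty)$. Since $\sigma\ge1/\sqrt M$,

$$\tanh^2(D/\sqrt M)\,\min\{1,Mu\}\le q(u)\le1\qquad(0\le u\le1).$$

Now $Q_M(r)$ is the probability that a random $(M-1)$-subset of $n-1$ elements meets a fixed set of $r-1$ elements. By the union bound, $Q_M(r)\le\min\{1,M\frac{r-1}{n-1}\}$. By Theorem 1 and Corollary 4, we may take $E=\sum_rq\big(\frac{r-1}{n-1}\big)w_r$. ■

The next lemma is slightly weaker than the inequality of [4]. We include it because it has a short proof. Let $\psi(s)=\ln s-1+1/s$.

**Lemma 8** *For $2\le M\le n$, we have $I_M\ge\dfrac{\psi(M)}{\psi(n)}\,I_n$.*

**Proof:** Assume $M<n$. Let $c_T$ be the centroid of $T$ and let $c=c_{[n]}$. Then $I_M=\sum_j\mathbb E\,\mathrm{KL}(p^j,c_T)$, where $T$ is a random $M$-set containing $j$. We have

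$$\mathbb E\,c_T=\beta p^j+(1-\beta)c,\qquad\beta=\frac{n-M}{M(n-1)}.$$

Let $\kappa=\psi(M)/\psi(n)$. Since KL is convex in its second argument, it suffices to prove

$$\mathrm{KL}\big(p^j,\beta p^j+(1-\beta)c\big)\ge\kappa\,\mathrm{KL}(p^j,c).$$

Put $z_i=p_i^j/c_i\in[0,n]$, ignoring symbols with $c_i=0$. The two divergences are $\sum_ic_ig(z_i)$ and $\sum_ic_if(z_i)$, where

$$g(z)=z\ln\frac z{\beta z+1-\beta}-(1-\beta)(z-1),\qquad f(z)=z\ln z-z+1.$$

Let $\phi=g-\kappa f$. Then $\phi(1)=\phi'(1)=0$. Also $g(n)=n\psi(M)$ and $f(n)=n\psi(n)$, so $\phi(n)=0$. The function

$$z\,\phi''(z)=\Big(\frac{1-\beta}{\beta z+1-\beta}\Big)^2-\kappa$$

is strictly decreasing. So for some $z_0\in[0,n]$, the function $\phi$ is convex on $[0,z_0]$ and strictly concave on $[z_0,n]$. If $z_0\le1$, then $\phi(n)<0$, which is false. Hence $z_0>1$, and convexity gives $\phi\ge0$ on $[0,z_0]$. Concavity and the values at the endpoints give $\phi\ge0$ on $[z_0,n]$. ■

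**Proof of Theorem 5(b):** Let $M=\min\{n,\lfloor(m/\ln m)^2\rfloor\}$. Then $(m-1)/\sqrt M\ge\frac12\ln m$, and $\tanh(\frac12\ln m)=\frac{m-1}{m+1}$. Lemmas 7 and 8 give an $\alpha$-estimate with

$$\alpha=\Big(\frac{m+1}{m-1}\Big)^2\,\frac{\psi(n)}{\psi(M)}.$$

The first factor is $1+O(\delta_m)$. If $M=n$, the second factor is 1. Otherwise $M\ge7$, so $\psi(M)\ge1$, and also $\psi(M)\ge2\ln m-O(\ln(2+\ln m))$. Since $\psi(n)\le\ln n$, the second factor is then at most $(1+O(\delta_m))\ln n/(2\ln m)$. ■

## 4 Estimating Maximum Distortion

In this section we transfer both estimates to MaxCost and deduce the upper bound for clustering.

**Theorem 9** *Under the hypothesis of Theorem 5(a), $\mathrm{MaxCost}([n])$ has a $(1+\epsilon)$-estimate. For every $m\ge2$, it has a $(1+O(\delta_m))\Gamma(n,m)$-estimate.*

**Proof:** For the first claim, take the supremum of the estimates of Theorem 5(a) over all probability vectors $\pi$.

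For the second, let $K=\lceil\ln m\rceil$ and $N=(K+1)n$. Consider lists of $N$ inputs, with repetition allowed. The $m$-view of every such list is determined by the original $m$-view.

Every list has SumCost at most $N\cdot\mathrm{MaxCost}([n])$. Conversely, let $\pi$ be a probability vector that maximizes $W([n])$. Since $\sum_j\lceil Kn\pi_j\rceil\le N$, some list contains at least $Kn\pi_j$ copies of each $p^j$. That list has SumCost at least $Kn\cdot\mathrm{MaxCost}([n])$.

Apply Theorem 5(b) to every list, take the largest estimate, and divide by $N$. This estimates MaxCost within $(1+1/K)(1+O(\delta_m))\Gamma(N,m)$. Finally, $1/K=O(\delta_m)$ and $\Gamma(N,m)\le\Gamma(n,m)+\delta_m$. ■

**Corollary 10** *Both $\mathrm{MTC}_{\mathrm{KL}}$ and $\mathrm{MMC}_{\mathrm{KL}}$ have $m$-local algorithms with approximation ratio $(1+O(\delta_m))\Gamma(n,m)$. Under the hypothesis of Theorem 5(a), they have $m$-local algorithms with ratio $1+\epsilon$.*

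**Proof:** Let $\alpha$ be the claimed ratio. The cost of every $S\subseteq[n]$ has an $\alpha$-estimate, since the view gives it exactly when $|S|\le m$ and our bounds are monotone in $|S|$. Choose the partition with the least estimated objective. Its true objective is at most $\alpha$ times its estimate. That estimate is at most the estimate for an optimal partition, which is at most the optimum. ■

## 5 Lower Bounds

In this section we construct $m$-equivalent instances with different costs, and then with different good clusterings. None of these results needs a complexity assumption.

### 5.1 Small Views

**Theorem 11** *For every integer $b\ge1$, both gaps are at least $e^{-6/b}\ln n/\ln(bm^2)$. In particular, both are at least $(1-O(\delta_m))\Gamma(n,m)$.*

Our instances come from weighted set systems. Call a nonnegative rational measure $\omega$ on the subsets of $[n]$ *regular* if $\omega\{X:j\in X\}=1$ for every $j$. A regular measure defines an instance whose symbols are the sets $X$, by $p^j(X)=\omega(X)\mathbf 1[j\in X]$.

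**Lemma 12** *Suppose that $\omega$ and $\omega'$ are regular and that $\omega\{X\supseteq U\}=\omega'\{X\supseteq U\}$ whenever $1\le|U|\le m$. After splitting symbols and adding unused ones, their instances are $m$-equivalent.*

**Proof:** Let $K$ be a common denominator of all the masses. Split each symbol into symbols of mass $1/K$, and pad both alphabets to the same size. Fix $T$ with $|T|\le m$. For each nonempty $U\subseteq T$, the table of $T$ contains $K\omega\{X:X\cap T=U\}$ copies of the column $\mathbf 1_U/K$. By inclusion-exclusion, this number is the same for $\omega'$. All remaining columns are zero. ■

We match moments by interpolating at shifted squares, following Špalek's dual polynomial for OR [16].

**Lemma 13** *For all integers $n,m\ge2$ and $b\ge1$, there are $m$-equivalent instances $(a^j)_{j\in[n]}$ and $(z^j)_{j\in[n]}$ such that:*

*(i) The first has $\mathrm{MaxCost}([n])\le\ln(bm^2)$.*

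*(ii) The second has $W([n])\ge e^{-6/b}\,h(\pi)$ for every weight vector $\pi$.*

**Proof:** For rational $\theta\in(0,1]$, let $\nu_\theta$ be the law of a random set that contains each element independently with probability $\theta$. Put $\omega_\theta=\nu_\theta/\theta$, and let $\omega_0$ give mass 1 to each singleton. For nonempty $U$ we then have $\omega_\theta\{X\supseteq U\}=\theta^{|U|-1}$, including at $\theta=0$.

Let $D=m-1$ and $\theta_s=(1+bs^2)/(1+bD^2)$ for $0\le s\le D$. Lagrange interpolation gives $q(0)=\sum_s\lambda_sq(\theta_s)$ for every polynomial $q$ of degree at most $D$, where

$$\lambda_s=\prod_{l\ne s}\frac{1+bl^2}{b(l^2-s^2)}.$$

We have $\lambda_0=\prod_{l=1}^D\big(1+\frac1{bl^2}\big)\le e^{2/b}$. For $s\ge1$, the identity $\prod_{l\ne s}|l^2-s^2|=(D-s)!\,(D+s)!/2$ gives

$$|\lambda_s|=\frac{\lambda_0}{1+bs^2}\cdot\frac{2\,(D!)^2}{(D-s)!\,(D+s)!}\le\frac{2\lambda_0}{bs^2}.$$

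Hence $Z=\sum_s\lambda_s^+$ satisfies $Z\le e^{2/b}(1+4/b)\le e^{6/b}$. Define

$$\omega=\frac1Z\sum_s\lambda_s^+\,\omega_{\theta_s},\qquad\omega'=\frac1Z\Big(\omega_0+\sum_s\lambda_s^-\,\omega_{\theta_s}\Big).$$

Apply the interpolation formula to $q(\theta)=\theta^{|U|-1}$. It shows that both measures are regular and satisfy the hypothesis of Lemma 12. Let $(a^j)$ and $(z^j)$ be their instances. We compute the costs before splitting symbols.

Under $\omega_\theta$ with $\theta>0$, input $j$ is $\nu_\theta$ conditioned on $j\in X$. Its divergence from $\nu_\theta$ is $\ln(1/\theta)$. By joint convexity of KL, every $a^j$ has divergence at most $\ln(1/\theta_0)\le\ln(bm^2)$ from $Z^{-1}\sum_s\lambda_s^+\nu_{\theta_s}$. This proves (i).

Separate from each singleton the mass contributed by $\omega_0$. Then $z^j=Z^{-1}e_j\oplus(1-Z^{-1})\tilde z^j$ for distinct point masses $e_j$ and some distributions $\tilde z^j$. The first component contributes $h(\pi)/Z$ to $W([n])$, and the second contributes a nonnegative amount. This proves (ii). ■

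**Proof of Theorem 11:** In the first instance of Lemma 13, both MaxCost and $\mathrm{SumCost}/n$ are at most $\ln(bm^2)$. In the second, both are at least $e^{-6/b}\ln n$. For the last claim, take $b=\lceil\ln m\rceil$ and recall that every gap is at least 1. ■

### 5.2 Large Views

**Theorem 14** *For $m<n$, both gaps are at least*

$$1+\frac{2\,\eta(n-1,m-1)}{n(n+1)\ln n}.$$

*Consequently, for large $n$ and $\sqrt{n\ln n}\le m<n$, both equal $1+\exp(-\Theta(m^2/n))$.*

**Proof:** For $r\in[n]$, let $\omega^r$ be the regular measure that is uniform on the $r$-subsets of $[n]$. Then

$$\omega^r\{X\supseteq U\}=\prod_{l=1}^{|U|-1}\frac{r-l}{n-l},$$

a polynomial in $r$ of degree $|U|-1$. Let $\mu$ be a rational distribution on $[n]$. In the instance of $\sum_r\mu(r)\omega^r$, every input has divergence $\sum_r\mu(r)\ln(n/r)$ from the centroid. This number is therefore both MaxCost and $\mathrm{SumCost}/n$, and it is at most $\ln n$.

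Let $\eta=\eta(n-1,m-1)>0$. It is the least uniform error in approximating $\mathbf 1[r=1]$ on $[n]$ by polynomials of degree less than $m$. By linear programming duality, there is a $\lambda\in\mathbb R^n$ that is orthogonal to these polynomials and has $\sum_r|\lambda(r)|=1$ and $\lambda(1)=\eta$.

An extreme solution is supported on $m+1$ points $1=r_0<\dots<r_m$. It is thus a rational multiple of the divided difference at these points, and the multiplier has absolute value $\eta\prod_{s\ge1}(r_s-1)$. The divided difference of $r\mapsto1/(r+t)$ is $(-1)^m/\prod_s(r_s+t)$. Since $\ln r=\int_0^\infty\big(\frac1{1+t}-\frac1{r+t}\big)dt$, we get

$$\Big|\sum_r\lambda(r)\ln r\Big|=\eta\int_0^\infty\frac1{1+t}\prod_{s=1}^m\frac{r_s-1}{r_s+t}\,dt\ \ge\ \frac\eta2\prod_{r=2}^n\frac{r-1}{r+1}=\frac\eta{n(n+1)}.$$

The inequality keeps only the range $t\le1$.

The distributions $\mu=2\lambda^+$ and $\mu=2\lambda^-$ give $m$-equivalent instances, by Lemma 12. Their costs per input differ by at least $2\eta/(n(n+1))$. This proves the first claim. The second follows from Lemma 6 and Theorems 5(a) and 9. ■

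### 5.3 Finding a Clustering

An algorithm might find a good partition without knowing its cost. We rule this out by hiding which of two partitions is the good one.

**Theorem 15** *For $k=\lfloor\sqrt n\rfloor$, every $m$-local algorithm for $\mathrm{MTC}_{\mathrm{KL}}$ or $\mathrm{MMC}_{\mathrm{KL}}$ has expected approximation ratio $\Omega(\log n/\log m)$ on some instance.*

**Proof:** We may assume $k\ge3$. Take the families $(a^u)_{u\in[k]}$ and $(z^u)_{u\in[k]}$ of Lemma 13 with $b=1$. Define two instances indexed by the grid $[k]^2$:

$$p^{(u,v)}=\tfrac12z^u\oplus\tfrac12a^v,\qquad q^{(u,v)}=\tfrac12a^u\oplus\tfrac12z^v.$$

In each, add $n-k^2\le k^2$ copies of input $(1,1)$. The two instances are $m$-equivalent, so the algorithm's partition has the same distribution on both.

Partition the first instance by $u$ and the second by $v$. Within each cluster the $z$-component is constant. By Lemma 13(i), every cluster has MaxCost at most $\ln m$. So in both instances the optimum is at most $\ln m$ for $\mathrm{MMC}_{\mathrm{KL}}$ and at most $2k^2\ln m$ for $\mathrm{MTC}_{\mathrm{KL}}$.

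Now fix any partition into at most $k$ clusters. Let $(U,V)$ be a uniform grid point and let $Y$ be its cluster. Apply Lemma 13(ii) within each cluster. For any centers, the average divergence of a grid point from its center is at least $\frac12e^{-6}H(U\mid Y)$ in the first instance, and at least $\frac12e^{-6}H(V\mid Y)$ in the second. Here $H$ is entropy in nats. Moreover,

$$H(U\mid Y)+H(V\mid Y)\ge H(U,V)-H(Y)\ge\ln k.$$

So on one of the two instances, the expected average is at least $\frac14e^{-6}\ln k$. On that instance the expected ratio is at least $e^{-6}\ln k/(8\ln m)$ for either objective. ■

**The Alphabet Size:** The proof of Lemma 13 uses only $m$-wise independence of the events $j\in X$. For fixed $m$ and $b$, such events can be realized on a uniform sample space of size polynomial in $n$. One uses random polynomials of degree less than $m$ over finite fields [10], with one field for each prime dividing $1+bD^2$. Theorem 15 therefore holds with $d$ polynomial in $n$ when $m$ is fixed. Hence the $O(\log d)$ guarantee of [6] for $\mathrm{MMC}_{\mathrm{KL}}$ is also optimal among $m$-local algorithms, for any fixed $m$.

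For growing $m$, any lower bound needs $d$ exponential in $m$. Indeed, suppose that two instances have different tables for $[n]$. At most $2d$ columns occur with different multiplicities. Repeatedly pick an input on which the surviving columns disagree, and keep those with its least common value. After at most $\log_2(2d)$ steps one column remains, and the table of the chosen inputs distinguishes the instances.
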